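\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exam}[theo]{Example}
\newtheorem{conv}[theo]{Convention}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\DF}{\mathrm{DF}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nk}{{\bar\kappa}}
\newcommand{\Full}{\mathsf{Full}}
\newcommand{\Part}{\mathsf{Part}}
\newcommand{\Vis}{\mathsf{Vis}}
\newcommand{\Off}{\mathsf{Off}}

\begin{document}
\title{When is depth-first search optimal on an AND--OR tree?\\
Criteria for tie-free trees and for iterated trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the zero-error randomized complexity $R$ of an AND--OR tree with its restriction $R_{\DF}$ to depth-first algorithms. The two are known to agree on weakly balanced trees and to differ on certain examples. We ask whether one can tell from a tree which is the case. We give a condition, testable with $O(n\log n)$ arithmetic operations on a tree with $n$ priced leaves, that is always sufficient for $R=R_{\DF}$. It is also necessary when the recurrence for $R_{\DF}$ has no ties, which holds for every shape and almost all prices. An example shows that ties can defeat the test for a prescribed root value. For the iterates $T^k$ of any fixed tree $T$, with unit prices and no hypothesis on ties, we prove a dichotomy: the ratio $R_{\DF}(T^k)/R(T^k)$ is either bounded or at least a positive power of the size, and an explicit condition on $T$ decides which. For alternating trees with unit prices, we deduce that the least height of a separation is four, and that a large tree in the Catalan model has $R<R_{\DF}$ with probability tending to one.

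Keywords: AND--OR tree, depth-first algorithm, randomized complexity, read-once formula.

MSC: Primary 68Q17; Secondary 68T20, 68W20.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

An AND--OR tree is a formula built from AND and OR gates whose leaves are distinct Boolean variables. An algorithm finds the value of the root by probing leaves, and pays for each probe. The \emph{randomized complexity} of a tree $T$ is
\begin{equation}
R(T):=\min_B\max_\omega \cost(B,\omega),
\end{equation}
where $B$ ranges over the zero-error randomized algorithms, $\omega$ ranges over the assignments, and cost means expected cost. Restricting $\omega$ to the assignments with root value $i$ gives $R_i(T)$. An algorithm is \emph{depth-first} if it never leaves a subtree before finding its value. Allowing only distributions on depth-first algorithms gives $R_{\DF}(T)$ and $R_{\DF,i}(T)$.

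\begin{conv}
An internal node has any number $\ge2$ of children and either type of gate. A tree is \emph{alternating} if adjacent gates always differ. Probing a leaf $\ell$ of value $j$ costs a \emph{price} $c_j(\ell)>0$. The usual model has \emph{unit prices}, $c_j(\ell)=1$. The \emph{controlling value} $\kappa=\kappa(v)$ is $0$ at an AND node and $1$ at an OR node, and $\nk=1-\kappa$. We write $\ch(v)$ for the set of children of $v$ and $T_v$ for the subtree at $v$.
\end{conv}

The following recurrence goes back to the analysis of directional algorithms by Saks and Wigderson \cite{SW86}.

\begin{defi}\label{defi:d}
For a leaf, let $d_j(\ell)=c_j(\ell)$. For an internal node $v$, put $a_u=d_\kappa(u)$ and $b_u=d_\nk(u)$ for $u\in\ch(v)$. For $I\subseteq\ch(v)$ put
\[
b(I)=\sum_{u\in I}b_u,\qquad
G(I)=\sum_{u\in I}a_ub_u+\sum_{\{u,w\}\subseteq I,\ u\ne w}b_ub_w ,
\]
and define
\begin{equation}\label{eq:rec}
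d_\nk(v)=b(\ch(v)),\qquad d_\kappa(v)=\max_{\emptyset\ne I\subseteq\ch(v)}\frac{G(I)}{b(I)}.
\end{equation}
We write $d_j(T)$ for the value at the root, and $d(T)=\max\{d_0(T),d_1(T)\}$.
\end{defi}

Ito and Suzuki proved that depth-first algorithms are never better than directional ones, whatever the shape of the tree.

\begin{theo}[{\cite{SW86}, \cite[Corollary 5.1]{IS24}}]\label{theo:known}
$R_{\DF,i}(T)=d_i(T)$ and $R_{\DF}(T)=d(T)$.
\end{theo}

Since \cite{IS24} treats unit prices, the Appendix contains a proof for arbitrary prices.

Less is known about general algorithms. The equality $R=d$ holds for weakly balanced trees \cite{SW86,KSS22}. On the other side, Vereshchagin \cite{Ve98} gave an explicit tree with $R<d$, and Amano \cite{Am11} found by a systematic search a family with $d/R=\Omega(n^{0.0101})$, where $n$ is the number of leaves. Recently, Ben Daniel \cite{BD26} proved $R\ge n^{0.7537\ldots}$ for all trees with unit prices. That bound settles the least possible exponent, but it does not compare $R$ with $d$ on a given tree. Optimality of depth-first search has also been studied against independent distributions \cite{Ta83,Su18}, which is a different problem from the worst-case one considered here.

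\subsection{Our goal: Recognizing collapse and separation}

By \cite{IS24}, the whole gap between $R$ and $d$ comes from the freedom to leave a subtree unfinished. This suggests a question. \emph{Can one read off from the recurrence \eqref{eq:rec}, without computing $R$, whether that freedom is of any use?} Our answer looks at where the maxima in \eqref{eq:rec} are attained.

\begin{defi}
A nonempty set $I\subseteq\ch(v)$ is \emph{tight} if it attains the maximum in \eqref{eq:rec}. The tight sets form a chain (Lemma~\ref{lemm:order}). Let $K(v)$ be the smallest and $H(v)$ the largest. The children in $H(v)$ are \emph{heavy}, and the others are \emph{light}. The node $v$ is \emph{tied} if $K(v)\ne H(v)$. A tree with no tied node is \emph{tie-free}.
\end{defi}

A light child need not cause a separation. Its position matters.

\begin{defi}\label{defi:grade}
Fix $i\in\{0,1\}$. Give the root \emph{grade} $0$, and pass grades downward by the following table. Descendants of an ungraded node are ungraded.
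\begin{center}
\begin{tabular}{|c|c|l|c|c|}
\hline
grade of $v$ & $\kappa(v)$ & children in $K(v)$ & other children & exposed\\
\hline
0 & $\ne i$ & 0 & 0 & no\\
0 & $=i$ & 0 if $|K(v)|=1$, else 1 & ungraded & no\\
1 & $\ne i$ & 1 if $|K(v)|=1$, else 2 & 0 & no\\
1 & $=i$ & 1 & 1 & yes\\
2 & any & 2 & 2 & yes\\
\hline
\end{tabular}
\end{center}
The last column says whether $v$ is called \emph{exposed}. An \emph{$i$-obstruction} is an exposed node that has a light child.
\end{defi}

\begin{theo}[Main theorem]\label{theo:main}
Let $T$ be an AND--OR tree with arbitrary prices, and let $i\in\{0,1\}$.
\begin{enumerate}
\item If $T$ has no $i$-obstruction, then $R_i(T)=R_{\DF,i}(T)$.
\item If $T$ has an $i$-obstruction none of whose proper ancestors is tied, then $R_i(T)<R_{\DF,i}(T)$.
\item If $T$ is tie-free, then $R(T)=R_{\DF}(T)$ if and only if there is a $j$ such that $d_j(T)=d(T)$ and $T$ has no $j$-obstruction.
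\end{enumerate}
\end{theo}

The obstructions can be found with $O(n\log n)$ arithmetic operations and comparisons. Every shape is tie-free for almost all prices (Lemma~\ref{lemm:generic}). The theorem leaves undecided the case in which obstructions exist but all lie below tied nodes. Proposition~\ref{prop:tie} shows that (2) becomes false if the hypothesis on ties is dropped.

For iterated trees, ties cause no trouble. Let $T^1=T$, and obtain $T^{k+1}$ by replacing each leaf of $T^k$ with a copy of $T$. A positive pair $(c_0,c_1)$ is an \emph{eigenprice} of $T$, with eigenvalue $\lambda$, if giving these prices to every leaf yields $d_j(T)=\lambda c_j$ for $j=0,1$. Every tree has one (Lemma~\ref{lemm:generic}). Let $C(T)=\max\{C_0(T),C_1(T)\}$ be the certificate complexity. It is computed by putting $C_j=1$ at the leaves, summing $C_\nk$ over the children, and maximizing $C_\kappa$ over the children.

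\begin{theo}[Dichotomy]\label{theo:dich}
Let $T$ be any AND--OR tree with at least two leaves, and fix an eigenprice with eigenvalue $\lambda$. With unit prices on $T^k$, we have $R_{\DF}(T^k)=\Theta(\lambda^k)$, and the following hold.
\begin{enumerate}
\item If $T$ has no light child under the eigenprice, or if $\lambda=C(T)$, then $R(T^k)=\Theta(\lambda^k)$.
\item In every other case, $R(T^k)=O(\theta^k)$ for some $\theta<\lambda$.
\end{enumerate}
\end{theo}

This identifies all trees whose iterates have a polynomial gap. We do not estimate $\theta$.

\subsection{Technical obstacles}

On its worst assignments, the optimal directional algorithm constructed in Section~\ref{sec:def} never finds a controlling value at a light child. One would therefore like to skip such a child, assume its value, and verify the assumption only if the final answer depends on it. Three difficulties stand between this idea and a criterion.

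\begin{description}
\item[(Obstacle 1)] Sometimes the verification is always needed and nothing is saved. We must then prove an exact lower bound for a tree that is not weakly balanced.
\item[(Obstacle 2)] The saving occurs only on some of the worst assignments. The adversary may try to avoid these by correlating distant parts of the tree, so we cannot restrict attention to the product-form distributions of \cite{IS24}.
\item[(Obstacle 3)] Below a tied node such correlation can succeed. Theorem~\ref{theo:dich} therefore needs a separate argument.
\end{description}

\subsection{Ways to overcome difficulties}

\textbf{Collapse:} In Section~\ref{sec:collapse} we use two kinds of lower bound for a subtree. One holds for procedures that may stop early, and the other only for procedures that finish. The grade of a node records which kinds are required of it. The first kind is Ben Daniel's notion of a guaranteed cost for finding a hidden bit \cite[Definition 3.1]{BD26}, which develops the method of \cite{SW86}. Combining it with the second kind overcomes Obstacle 1.

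\textbf{Separation:} In Section~\ref{sec:sep} we take an arbitrary distribution against which depth-first search is optimal. Many directional algorithms are then optimal at once. Each imposes a linear identity on the distribution, by Smith's ratio rule from scheduling \cite{Sm56}. Subtracting two of these identities rules out the correlation in Obstacle 2.

\textbf{Iteration:} In Section~\ref{sec:iter} we count visits. If $\lambda>C(T)$, most visited nodes lie outside the final certificate, and the value of such a node must be hard to predict. The value of a light child is predictable. Guessing first and certifying later also underlies the work of Al-Dhalaan and Ben-David \cite{AB26} on removing errors from algorithms for iterated functions.

Section~\ref{sec:def} contains preliminaries, Section~\ref{sec:remark} gives consequences, and Section~\ref{sec:app} supplies the remaining proofs.

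\section{Definitions and Preliminaries}\label{sec:def}

We write $\omega(v)$ for the value of $v$ under $\omega$, and $\omega(T)$ for the value of the root. As in \cite{IS24}, an \emph{algorithm} prunes: it never probes a leaf below a node whose value is already determined. Our lower bounds on $R$ and $R_i$ do not use pruning, so the results also hold if these are defined by arbitrary decision trees. A \emph{directional} algorithm is specified by an order of the children at each internal node. It evaluates the children recursively in that order until it meets a controlling value. It \emph{visits} a node if it evaluates it.

Fix an internal node $v$. For an order $\sigma$ of $\ch(v)$, let
\[
q_u(\sigma)=a_u+\sum_{w\text{ before }u\text{ in }\sigma}b_w .
\]
For every $I\subseteq\ch(v)$ we have
\begin{equation}\label{eq:q}
\sum_{u\in I}b_uq_u(\sigma)\ge G(I),\quad\text{with equality if $I$ is an initial segment of $\sigma$.}
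\end{equation}
For disjoint $I$ and $J$ we have
\begin{equation}\label{eq:G}
G(I\cup J)=G(I)+G(J)+b(I)b(J).
\end{equation}

\begin{lemm}\label{lemm:order}
Put $D=d_\kappa(v)$.
\begin{enumerate}
\item If $I$ is tight, $u\in I$ and $w\in\ch(v)\setminus I$, then $a_u\ge a_w+b_u$. Hence the tight sets form a chain. The inequality is strict if $I=H(v)$.
\item There is a distribution $\pi_v$ on orders that put all heavy children before all light ones, such that $\E\,q_u=D$ for heavy $u$ and $\E\,q_u<D$ for light $u$. If $v$ is not tied, we may require that every order of the heavy children has positive probability.
\end{enumerate}
\end{lemm}

The proof is in the Appendix. By (1), the tight sets are among the initial segments of the children sorted by decreasing $a_u$. This gives the $O(n\log n)$ bound stated above. Also by (1), the weak-balance inequalities $a_u\le a_w+b_u$ exclude light children. Thus Theorem~\ref{theo:main}(1), applied from the leaves upward, contains the theorem on weakly balanced trees quoted in \cite{IS24} from \cite{KSS22}.

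\begin{defi}
Fix the distributions $\pi_v$, with the last requirement in Lemma~\ref{lemm:order}(2).
\begin{enumerate}
\item Let $A$ be the randomized directional algorithm that draws its orders independently from the $\pi_v$. A directional algorithm in the support of $A$ is \emph{standard}.
\item If $\omega(v)=\kappa(v)$, the \emph{witness} of $v$ is the child of value $\kappa$ with the largest $a_u$, the leftmost if there are several.
\item The \emph{certificate} $W(\omega)$ is the least set of nodes that contains the root, all children of each member $v$ of value $\nk(v)$, and the witness of each member $v$ of value $\kappa(v)$.
\end{enumerate}
\end{defi}

The leaves in $W(\omega)$ determine the root, and there are at most $C(T)$ of them.

\begin{lemm}\label{lemm:ext}
For every $\omega$ we have $\cost(A,\omega)\le d_{\omega(T)}(T)$. Call $\omega$ \emph{extremal} if equality holds. If $\omega$ is extremal and a standard algorithm visits $v$ on $\omega$, then:
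\begin{enumerate}
\item the restriction of $\omega$ to $T_v$ is extremal;
\item if $v$ is internal and $\omega(v)=\kappa(v)$, the witness of $v$ is heavy, and it is the first child of value $\kappa$ in every order in the support of $\pi_v$.
\end{enumerate}
\end{lemm}

\begin{proof}
We use induction on the height. If the root has value $\nk$, every child is evaluated and the bound follows by summing. Otherwise, let $u$ be the witness of the root. Use any order $\sigma$ at the root and $A$ below it. If $f$ is the first child of value $\kappa$, the cost is at most
\begin{equation}\label{eq:wit}
q_f(\sigma)\le q_u(\sigma).
\end{equation}
This inequality is strict when $f\ne u$, since $a_f\le a_u$ and $b_f>0$. Averaging over $\pi_v$ gives the bound. Equality forces (2) at the root. For either root value, it also forces extremality at every child visited with positive probability. The induction hypothesis gives the rest.
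\end{proof}

We will use two consequences. On an extremal $\omega$, a standard algorithm visits all of $W(\omega)$. If it visits $v$, then the only child of value $\kappa(v)$ that it can visit is the witness.

\begin{lemm}\label{lemm:generic}
\begin{enumerate}
\item For a fixed shape, the prices for which some node is tied form a set of Lebesgue measure zero.
\item If $1/2\le d_0/d_1\le2$ at every leaf, then the same holds at every node.
\item Every tree has an eigenprice.
\end{enumerate}
\end{lemm}

This proof is also in the Appendix.

\section{Trees without obstructions}\label{sec:collapse}

In this section we prove Theorem~\ref{theo:main}(1).

\subsection{Two kinds of lower bound}\label{subsec:pairs}

Choose a tight set $I(v)$ at each internal node. We define a random pair $(\omega_v^0,\omega_v^1)$ of assignments to $T_v$. They give $v$ the values $0$ and $1$, and differ at exactly one leaf, the \emph{pivot} of $v$.

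For a leaf the pair is $(0,1)$. For an internal node, draw the pairs of the children independently. Independently of these, draw $U\in I(v)$ with $\Pr[U=u]=b_u/b(I(v))$. Let $\omega_v^\nk$ consist of the $\omega_u^\nk$ for all children $u$. Obtain $\omega_v^\kappa$ from it by replacing $\omega_U^\nk$ with $\omega_U^\kappa$.

A \emph{procedure} on $T_v$ is any deterministic decision tree on its leaves. It may stop at any time and need not prune. Let $h(\beta)$ be the probability that the procedure $\beta$ probes the pivot. This is the same on $\omega_v^0$ and $\omega_v^1$, because the two runs agree until that probe. We call $\beta$ \emph{$j$-complete} if, on every possible $\omega_v^j$, the answers it receives determine the value of $v$.

\begin{defi}
We consider two properties of a node $v$.
\begin{description}
\item[$\Part_j(v)$:] $\E\,\cost(\beta,\omega_v^j)\ge h(\beta)\,d_j(v)$ for every procedure $\beta$.
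\item[$\Full_j(v)$:] $\E\,\cost(\beta,\omega_v^j)\ge d_j(v)$ for every $j$-complete procedure $\beta$.
\end{description}
\end{defi}

A $j$-complete procedure has $h(\beta)=1$, so $\Part_j$ implies $\Full_j$. Every leaf satisfies $\Part_0$ and $\Part_1$.

\begin{lemm}\label{lemm:up}
Let $v$ be an internal node and $I=I(v)$.
\begin{enumerate}
\item If all children satisfy $\Full_\nk$, then so does $v$.
\item If $I=\ch(v)$ and all children satisfy $\Part_\nk$, then so does $v$.
\item Assume that $|I|=1$ or that all members of $I$ satisfy $\Part_\nk$. If all members of $I$ satisfy $\Part_\kappa$, then so does $v$. The same holds with $\Full_\kappa$ in place of $\Part_\kappa$.
\end{enumerate}
\end{lemm}

\begin{proof}
Let $\beta$ be a procedure on $T_v$. Once the assignment outside a child subtree $T_u$ is fixed, $\beta$ induces a procedure on $T_u$. We apply the hypotheses on $u$ to this procedure and then average over what was fixed. This is allowed because the pairs of different children are independent.

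(1) If $\beta$ is $\nk$-complete, so is each induced procedure. Sum over the children.

Now let $J$ be the set of members of $I$ whose pivots are probed in the run on $\omega_v^\nk$. Since $J$ is independent of $U$,
\begin{equation}\label{eq:h}
h(\beta)=\E\,b(J)/b(I).
\end{equation}

(2) The expected cost is at least $\sum_u b_u\Pr[u\in J]=h(\beta)\,b(I)=h(\beta)\,d_\nk(v)$.

(3) For distinct $u,w\in I$, write $w\prec u$ if the run on $\omega_v^\nk$ probes the pivot of $w$ at a time when the pivot of $u$ is still unprobed. Condition on $U=u$. The run on $\omega_v^\kappa$ agrees with the run on $\omega_v^\nk$ until the pivot of $u$ is probed.

The expected cost inside $T_u$ is at least $a_u\Pr[u\in J]$. Under $\Part_\kappa(u)$ this is immediate. Under $\Full_\kappa(u)$ we assume that $\beta$ is $\kappa$-complete. The induced procedure is then $\kappa$-complete, because $u$ is the only child of value $\kappa$.

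For $w\in I\setminus\{u\}$, fix the pairs of all children other than $w$, and stop $\beta$ when it is about to probe the pivot of $u$. The induced procedure on $T_w$ probes the pivot of $w$ exactly when $w\prec u$. By $\Part_\nk(w)$, the expected cost inside $T_w$ is at least $b_w\Pr[w\prec u]$.

If $\{u,w\}$ meets $J$, then exactly one of $u\prec w$ and $w\prec u$ holds. Averaging over $U$ therefore gives
\begin{align*}
b(I)\,\E\,\cost(\beta,\omega_v^\kappa)
&\ge\sum_{u\in I}a_ub_u\Pr[u\in J]+\sum_{\{u,w\}\subseteq I,\ u\ne w}b_ub_w\Pr[\{u,w\}\cap J\ne\emptyset]\\
&=\E\,[G(I)-G(I\setminus J)]\ \ge\ d_\kappa(v)\,\E\,b(J).
\end{align*}
The last step uses $G(I)=d_\kappa(v)b(I)$ and $G(I\setminus J)\le d_\kappa(v)b(I\setminus J)$. Now apply \eqref{eq:h}, recalling that $h(\beta)=1$ if $\beta$ is $\kappa$-complete.
\end{proof}

\subsection{Proof of the collapse}

\begin{proof}[Proof of Theorem~\ref{theo:main}(1)]
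Take $I(v)=\ch(v)$ at each exposed node. This set is tight because there is no $i$-obstruction. Take $I(v)=K(v)$ elsewhere. We claim that graded nodes have the following properties:
\[
\text{grade 0: }\Full_i;\qquad
\text{grade 1: }\Full_i,\ \Part_{1-i};\qquad
\text{grade 2: }\Part_0,\ \Part_1 .
\]
The properties of a grade imply those of all lower grades. We use induction from the leaves, going through the rows of Definition~\ref{defi:grade}.

Row 1 follows from Lemma~\ref{lemm:up}(1). Row 2 follows from the $\Full$ form of (3), since the members of $K(v)$ have grade 1 when $|K(v)|\ge2$. In row 3, all children are graded, so (1) gives $\Full_i$. The $\Part$ form of (3) gives $\Part_{1-i}$, since the members of $K(v)$ have grade at least 1, and grade 2 when $|K(v)|\ge2$. In rows 4 and 5, (2) gives $\Part_\nk$, and (3) gives $\Full_\kappa$ and $\Part_\kappa$ respectively.

So the root satisfies $\Full_i$, and $R_i(T)\ge d_i(T)=R_{\DF,i}(T)$. The reverse inequality is trivial.
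\end{proof}

\section{Trees with obstructions}\label{sec:sep}

In this section we prove the rest of Theorem~\ref{theo:main}. The argument runs from the root downward and mirrors the previous one.

\subsection{Hard distributions}

\begin{defi}
A distribution $S$ on assignments to $T$ is \emph{hard} if every algorithm $\beta$ satisfies $\cost(\beta,S)\ge\E_S\,d_{\omega(T)}(T)$. For a hard $S$ and a standard $\alpha$, let
\begin{align*}
m_j^\alpha(v)&=\Pr\nolimits_S[\alpha\text{ visits }v,\ \omega(v)=j],\\
o_j^\alpha(v)&=\Pr\nolimits_S[\alpha\text{ visits }v,\ \omega(v)=j,\ v\notin W(\omega)].
\end{align*}
We write $\Vis_j(v)$ if $m_j^\alpha(v)>0$ for some standard $\alpha$, and $\Off_j(v)$ if $o_j^\alpha(v)>0$ for some standard $\alpha$.
\end{defi}

By Lemma~\ref{lemm:ext}, a hard $S$ is supported on extremal assignments. Moreover, every standard $\alpha$ has cost exactly $\E_S\,d_{\omega(T)}(T)$, and so is optimal against $S$.

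\begin{lemm}\label{lemm:ratio}
Let $S$ be hard and $\alpha$ standard.
\begin{enumerate}
\item If $\alpha$ visits $v$ with positive probability, then the distribution of the assignment to $T_v$, conditioned on this visit, is hard for $T_v$.
\item Let $u\in K(v)$ and $\kappa=\kappa(v)$. If $m_\kappa^\alpha(v)>0$, then $m_\kappa^\alpha(u)>0$. If $v$ is not tied, then
\begin{equation}\label{eq:ratio}
m_\kappa^\alpha(u)=\frac{b_u}{b(K(v))}\,m_\kappa^\alpha(v).
\end{equation}
\end{enumerate}
\end{lemm}

\begin{proof}
(1) Replacing the part of $\alpha$ inside $T_v$ changes neither the event that $v$ is visited nor the cost outside $T_v$. If we replace it with the corresponding part of $A$, we get a mixture of standard algorithms, which is optimal against $S$. By Lemma~\ref{lemm:ext}(1), its conditional cost inside $T_v$ is the conditional mean of $d_{\omega(v)}(v)$. Hence no algorithm for $T_v$ has smaller conditional cost.

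(2) By (1) we may assume that $v$ is the root. For each child $w$, the number $p_w=m_\kappa^\alpha(w)$ is the probability that $v$ has value $\kappa$ and witness $w$. Let $\sigma$ list the children by decreasing $p_w/b_w$, and use $\sigma$ at the root and $A$ below. By \eqref{eq:wit} and hardness,
\[
\sum_w p_wq_w(\sigma)\ge d_\kappa(v)\sum_w p_w .
\]
For $t\ge0$, the set $I_t=\{w:p_w>tb_w\}$ is an initial segment of $\sigma$. By \eqref{eq:q},
\[
\sum_w p_wq_w(\sigma)=\int_0^\infty G(I_t)\,dt\le d_\kappa(v)\int_0^\infty b(I_t)\,dt=d_\kappa(v)\sum_w p_w .
\]
So equality holds. Each $I_t$ persists on an interval of positive length, and hence every nonempty $I_t$ is tight. In particular, if $I_0$ is nonempty, it contains $K(v)$. If $v$ is not tied, every nonempty $I_t$ equals $K(v)$. Then $p_w/b_w$ is constant on $K(v)$ and zero elsewhere, which gives \eqref{eq:ratio}.
\end{proof}

\subsection{Construction of the postponing algorithm}

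Let $\rho=c_{\max}/c_{\min}$ be the ratio of the largest price to the smallest.

\begin{lemm}\label{lemm:post}
Let $T$ have $n$ leaves, let $S$ be hard, and let $\alpha$ be standard. For every node $w$ and value $j$,
\[
o_j^\alpha(w)\le\rho n\,m_{1-j}^\alpha(w).
\]
\end{lemm}

\begin{proof}
The left side is zero at the root, so let $w$ be another node. Define $\beta$ as follows.
\begin{enumerate}
\item[(i)] Simulate $\alpha$. If $\alpha$ reaches $w$, make no probe in $T_w$ and continue as if $w$ had value $j$.
\item[(ii)] If the actual answers do not yet determine the root, evaluate $T_w$ as $\alpha$ would.
\item[(iii)] If the root is still undetermined, finish in any way that respects pruning.
\end{enumerate}
We check that $\beta$ prunes. In (i), a node determined by the actual answers is also determined in the simulation. When (ii) begins, no ancestor of $w$ is determined by the actual answers. Otherwise the assumed value of $w$ would be irrelevant, and the root would be determined too.

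If $\alpha$ does not visit $w$, the two algorithms make the same probes. If $\alpha$ visits $w$ and $\omega(w)=j$, the probes of $\beta$ are among those of $\alpha$. If in addition $w\notin W(\omega)$, then (i) probes every leaf of $W(\omega)$. In that case $\beta$ never enters $T_w$ and saves at least $c_{\min}$. Finally, if $\alpha$ visits $w$ and $\omega(w)=1-j$, then $\beta$ loses at most $nc_{\max}$. Since $\alpha$ is optimal against $S$,
\[
0\le\cost(\beta,S)-\cost(\alpha,S)\le nc_{\max}\,m_{1-j}^\alpha(w)-c_{\min}\,o_j^\alpha(w).\qedhere
\]
\end{proof}

\begin{lemm}\label{lemm:down}
Fix a hard distribution and an internal node $v$, and let $\kappa=\kappa(v)$.
\begin{enumerate}
\item If $\Vis_\nk(v)$, then $\Vis_\nk(u)$ for every child $u$. The same holds for $\Off_\nk$.
\item If $\Vis_\kappa(v)$, then $\Vis_\kappa(u)$ for every $u\in K(v)$. If also $v$ is not tied and $|K(v)|\ge2$, then $\Off_\nk(u)$ for every $u\in K(v)$.
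\item If $\Off_\kappa(v)$ and neither $v$ nor any of its ancestors is tied, then $\Off_\kappa(u)$ for every $u\in K(v)$.
\item If $\Off_\nk(v)$, then $v$ has no light child.
\end{enumerate}
\end{lemm}

\begin{proof}
(1) When $v$ is visited and has value $\nk$, the same is true of every child. If $v\notin W(\omega)$, no child is in $W(\omega)$.

(2) The first claim is in Lemma~\ref{lemm:ratio}(2). For the second, take $\alpha$ with $m_\kappa^\alpha(v)>0$ and change its order at $v$ to one in the support of $\pi_v$ that begins with $u$. Such an order exists because $v$ is not tied. With positive probability, $v$ is visited and another member of $K(v)$ is its witness. Then $u$ is visited, has value $\nk$, and lies outside $W(\omega)$.

(3) Choose a standard $\alpha'$ in which each heavy node on the path from the root to $v$, including $v$, is last among the heavy children of its parent. This is possible because no ancestor of $v$ is tied.

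We claim that, on an extremal $\omega$, the algorithm $\alpha'$ visits $v$ only if $v\in W(\omega)$. Suppose that it visits $v$. Let $t$ be a proper ancestor of $v$ with value $\kappa(t)$, and let $t'$ be its child on the path. The evaluation of $t$ ends with its witness, which is heavy. Since $t'$ is visited, it comes no later than the witness, so it is heavy. Being the last heavy child, it is the witness. This holds for every such $t$, which proves the claim.

It follows that, for $x=v$ and for $x=u$, the number $m_\kappa^{\alpha'}(x)$ is the probability that $x\in W(\omega)$ and $\omega(x)=\kappa$. Every standard $\alpha$ visits all of $W(\omega)$, so
\[
o_\kappa^\alpha(x)=m_\kappa^\alpha(x)-m_\kappa^{\alpha'}(x)\qquad(x=v,u).
\]
Subtracting \eqref{eq:ratio} for $\alpha'$ from \eqref{eq:ratio} for $\alpha$ gives
\[
o_\kappa^\alpha(u)=\frac{b_u}{b(K(v))}\,o_\kappa^\alpha(v),
\]
and (3) follows.

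(4) By (1) and Lemma~\ref{lemm:post}, every child satisfies $\Vis_\kappa$. By Lemma~\ref{lemm:ext}(2), every child is heavy.
\end{proof}

\subsection{Proof of main theorem}

\begin{prop}\label{prop:nohard}
Suppose that $T$ has an $i$-obstruction with no tied proper ancestor. Then no hard distribution gives the root the value $i$ with positive probability.
\end{prop}

\begin{proof}
Let $z$ be such an obstruction of least depth. An exposed proper ancestor $v$ of $z$ has no light child and is not tied, so $K(v)=\ch(v)$. Suppose that the root satisfies $\Vis_i$ for some hard distribution. We claim that the nodes on the path to $z$ have the following properties:
\[
\text{grade 0: }\Vis_i;\qquad
\text{grade 1: }\Vis_i,\ \Off_{1-i};\qquad
\text{grade 2: }\Off_0,\ \Off_1 .
\]
Note that $\Off_j$ implies $\Vis_j$. We pass from a node $v$ to its child on the path, using Lemma~\ref{lemm:down} and the rows of Definition~\ref{defi:grade}.

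Row 1 follows from (1), and row 2 from (2). In row 3, every child gets $\Vis_i$ from (1). The members of $K(v)$ get $\Off_{1-i}$ from (3), and they get $\Off_i$ from (2) when $|K(v)|\ge2$. In row 4, every child gets $\Vis_i$ from (2) and $\Off_{1-i}$ from (1). Row 5 follows from (1) and (3).

Since $z$ is exposed, it satisfies $\Off_{\nk(z)}$. This contradicts (4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}(2) and (3)]
If $R_i(T)=d_i(T)$, Yao's principle \cite{Ya77} gives a hard distribution on the assignments with root value $i$. So (2) follows from Proposition~\ref{prop:nohard}.

The ``if'' part of (3) follows from (1) and $R\ge R_j$. Conversely, let $R(T)=d(T)$. Yao's principle gives an $S$ on which every algorithm costs at least $d(T)$. This $S$ is hard. By Lemma~\ref{lemm:ext}, each root value $j$ of positive probability satisfies $d_j(T)=d(T)$. By Proposition~\ref{prop:nohard}, there is no $j$-obstruction for such a $j$.
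\end{proof}

\section{Iterated trees}\label{sec:iter}

\begin{proof}[Proof of Theorem~\ref{theo:dich}]
Give the eigenprice to the leaves of $T^k$. This changes costs by a factor bounded independently of $k$. The recurrence \eqref{eq:rec} is homogeneous. Hence $d_j(T^k)=\lambda^kc_j$, and each of the copies of $T$ that make up $T^k$ has the same light children as $T$. In particular, $R_{\DF}(T^k)=\Theta(\lambda^k)$.

Put $C=C(T)$. The recursion for certificates gives $C(T^k)=C^k$. Take a certificate with $C^k$ leaves, for the value $j$ say. Assign $j$ to its leaves and $1-j$ to all others. Flipping any leaf of the certificate flips the root, so $R(T^k)=\Omega(C^k)$ and $\lambda\ge C$. This proves (1) when $\lambda=C$. When there is no light child, (1) follows from Theorem~\ref{theo:main}(1).

Now assume that $T$ has a light child and $\lambda>C$. Let $n$ be the number of leaves of $T$.

\medskip\noindent
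\textbf{Claim.} For some $k$, the tree $T^k$ has no hard distribution.

\medskip\noindent
Suppose instead that each $T^k$ has a hard distribution $S_k$, and fix a standard $\alpha_k$. An \emph{$r$-block} is one of the $n^{k-r}$ copies of $T^r$ at the bottom of $T^k$. Let $B_{k,r}$ be the expected number of $r$-blocks that $\alpha_k$ visits. By Lemma~\ref{lemm:ratio}(1), the expected cost inside an $r$-block, given that it is visited, lies between $\lambda^rc_{\min}$ and $\lambda^rc_{\max}$. Comparing with the total cost, we obtain
\begin{equation}\label{eq:blocks}
\rho^{-1}\lambda^{k-r}\le B_{k,r}\le\rho\lambda^{k-r}.
\end{equation}

For a node $v$ of $T$, let $N_k(v,j)$ be the sum of $m_j^{\alpha_k}(v')$ over the copies $v'$ of $v$ in the $1$-blocks. Call $(v,j)$ \emph{rare} if $N_k(v,j)/\lambda^k\to0$.

Apply Lemma~\ref{lemm:post} inside one $r$-block, with its conditional distribution and its own certificate. The copies $v'$ in the block have disjoint subtrees, so at most $C^r$ of them lie in that certificate. Sum over these copies, and then over the blocks weighted by their probabilities of being visited. This gives
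\[
N_k(v,j)\le\rho n^r\,N_k(v,1-j)+C^rB_{k,r}.
\]
If $(v,1-j)$ is rare, then \eqref{eq:blocks} yields $\limsup_k N_k(v,j)/\lambda^k\le\rho(C/\lambda)^r$ for every $r$. Hence a node that is rare with one value is rare with both.

A light child is never visited with the controlling value of its parent, so it is rare with both values. Next, $N_k(v,\nk(v))\le N_k(u,\nk(v))$ for every child $u$ of $v$. Thus if $u$ is rare with both values, so is its parent. Going upward, the root of $T$ is rare with both values. This means that $B_{k,1}/\lambda^k\to0$, contrary to \eqref{eq:blocks}. The Claim is proved.

\medskip
Fix $k$ as in the Claim. Apply the minimax theorem to the payoff $\cost(\beta,\omega)-\lambda^kc_{\omega(T^k)}$. The value of this finite game is negative. So there are a randomized algorithm $B$ and a number $\theta<\lambda$ such that
\[
\cost(B,\omega)\le\theta^kc_{\omega(T^k)}\quad\text{for all }\omega .
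\]
Evaluate $T^{ks}$ by running $B$ on the top copy of $T^k$ and answering each probe by an independent recursive call. By induction on $s$, the cost is at most $\theta^{ks}c_j$ on every assignment with root value $j$. Fewer than $k$ further levels of $T$ cost only a constant factor. This proves (2).
\end{proof}

\begin{exam}\label{exam:dnf}
For $m\ge3$, let $T$ be the OR of three ANDs with $m$, $m$ and $2$ leaves. All its iterates are alternating. We show that $R_{\DF}(T^k)/R(T^k)$ is bounded if $m\le10$, and is at least a positive power of the size if $m\ge11$.

Under the prices $(t,1)$, a long term has $a=m$ and $b=s:=t+(m-1)/2$. The short term has $a=2$ and $b=t+1/2$. By Lemma~\ref{lemm:order}(1), only the short term can be light. By \eqref{eq:G}, it is light exactly when $2+2s<m+s/2$, that is, when $6t<m-5$. In that case $d_1=m+s/2$ and $d_0=3t+m-1/2$, so $(t,1)$ is an eigenprice exactly when
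\[
f(t):=2t^2+(5m-13)t-(4m-2)=0 .
\]
If $m\ge11$, then $f(0)<0<f(1)=m-9$. The positive root satisfies $6t<m-5$, and $\lambda=m+s/2>m=C(T)$. If $m\le10$, a light child would require $t<5/6$. But $f$ is convex and is negative at $0$ and at $5/6$, so no eigenprice has a light child.
\end{exam}

\section{Concluding remarks}\label{sec:remark}

In this section all prices are unit prices.

\begin{coro}\label{coro:height}
Every alternating tree of height at most three satisfies $R=R_{\DF}$, and $R_i=R_{\DF,i}$ for both $i$. The alternating tree
\[
V=\Bigl(\bigl((x_1\vee\dots\vee x_5)\wedge x_6\bigr)\vee x_7\Bigr)\wedge(x_8\vee x_9)
\]
of height four satisfies $R(V)<R_{\DF}(V)=213/35$.
\end{coro}

\begin{proof}
A node whose children are all leaves has no light child. So in a tree of height at most three, an obstruction must be the root or one of its children. The root is never exposed. A child of the root has positive grade only if the root has $\kappa=i$. It then has grade 1 and, by alternation, $\kappa\ne i$, so it is not exposed. Theorem~\ref{theo:main}(1) applies.

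In $V$, the pairs $(d_0,d_1)$ on the path from $x_1\vee\dots\vee x_5$ to the root are
\[
(5,3),\quad(5,4),\quad(6,13/3),\quad(213/35,35/6).
\]
The leaf $x_6$ is light, since $19/4<5$. At each of the top two nodes of the path, the only tight set consists of both children, since $13/3>4$ and $213/35>6$. For $i=0$, the parent of $x_6$ therefore has grade 2 and is an obstruction. The tree is tie-free and $d_0(V)>d_1(V)$, so Theorem~\ref{theo:main}(3) applies.
\end{proof}

Thus depth-first search is exactly optimal on every base tree of Example~\ref{exam:dnf}, although it can lose a polynomial factor on the iterates. The next result says that separation is the typical case.

\begin{coro}\label{coro:random}
Choose a plane binary tree with $n$ leaves uniformly, label its internal nodes AND or OR by independent fair coins, and merge adjacent gates of the same type. The resulting alternating tree satisfies $R<R_{\DF}$ with probability tending to $1$ as $n\to\infty$.
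\end{coro}

Finally, we show what a tie can do.

\begin{prop}\label{prop:tie}
Let $X=x_1\wedge\dots\wedge x_8$, $Z=(z_1\vee\dots\vee z_4)\wedge z_5$, $Y=X\vee Z$, and $T^*=(Y\wedge y)\vee e$.
\begin{enumerate}
\item The node $Z$ is a $1$-obstruction, its parent $Y$ is tied, and $R_1(T^*)=R_{\DF,1}(T^*)=779/86$.
\item Let $S$ be a distribution on assignments with root value $1$ against which every algorithm costs at least $779/86$. Under $S$, the assignment to the leaves of $Y$ is not conditionally independent of $(y,e)$ given the value of $Y$.
\end{enumerate}
\end{prop}

Both results are proved in the Appendix. Against directional algorithms, a hardest distribution can always be built recursively in product form \cite[Lemma 4.3]{IS24}. Such distributions have the independence property in (2). Hence that result does not extend to general algorithms, even on a tree with $R_1=R_{\DF,1}$. We do not know an efficient test for the trees in which every obstruction lies below a tied node.

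\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma \ref{lemm:order}}

(1) Since $I$ is tight, \eqref{eq:G} gives
\begin{align*}
b_w(a_w+b(I))&=G(I\cup\{w\})-G(I)\le Db_w,\\
b_u(a_u+b(I)-b_u)&=G(I)-G(I\setminus\{u\})\ge Db_u .
\end{align*}
Hence $a_u\ge a_w+b_u>a_w$, and two tight sets cannot be incomparable. If $I=H(v)$, the first inequality is strict.

(2) We use the following theorem of Edmonds \cite{Ed70}; for the scheduling form used here, see also \cite{Qu93}. Let $G$ be supermodular on the subsets of a finite set $F$, with $G(\emptyset)=0$. The polytope
\[
\{y\in\mathbb R^F: y(I)\ge G(I)\text{ for all }I\subseteq F,\ y(F)=G(F)\}
\]
is the convex hull of the vectors of increments of $G$ along the orders of $F$. Every $y$ that satisfies just the inequalities dominates a point of this polytope coordinatewise. Our $G$ is supermodular by \eqref{eq:G}, and its increments along $\sigma$ are $b_uq_u(\sigma)$.

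For $F=H=H(v)$, the vector $(Db_u)_u$ lies in the polytope. This gives a distribution on orders of $H$ with $\E\,q_u=D$. If $v$ is not tied, the inequalities for all nonempty proper subsets are strict. The vector then lies in the relative interior, so all orders can be given positive probability.

For a nonempty set $I$ of light children, $G(H\cup I)<Db(H\cup I)$, and \eqref{eq:G} gives $G(I)/b(I)<D-b(H)$. Let $D'$ be the largest of these ratios. Apply the theorem to the light children and the vector $(D'b_u)_u$. We get a distribution on their orders with $\E\,q_u\le D'$. Placing them after $H$ gives $\E\,q_u\le D'+b(H)<D$. \qed

\subsection{Proof of Theorem \ref{theo:known} for arbitrary prices}

Lemma~\ref{lemm:ext} gives the upper bounds. For the lower bounds, use the pairs of Subsection~\ref{subsec:pairs} with any tight sets. We show by induction that each depth-first algorithm $\alpha$ for $T_v$ costs at least $d_j(v)$ on $\omega_v^j$ in expectation.

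When $\alpha$ enters a child subtree $T_w$, it runs a depth-first algorithm for $T_w$. This algorithm, and the list of children entered before $w$, depend only on the assignment outside $T_w$. On $\omega_v^\nk$ all children are entered, in a random order $\sigma$, so the expected cost is at least $b(\ch(v))$.

Given $U=u$, the run on $\omega_v^\kappa$ is the same until it enters $T_u$. The event that $w$ precedes $u$ in $\sigma$ does not depend on the assignment to $T_w$. So the conditional expected cost is at least $\E\,q_u(\sigma)$. Averaging over $U$ and using \eqref{eq:q} gives at least $G(I(v))/b(I(v))=d_\kappa(v)$. \qed

\subsection{Proof of Lemma \ref{lemm:generic}}

(1) A tie at $v$ gives nonempty sets $I\subsetneq J$ with $G(J)b(I)-G(I)b(J)=0$. Fix $v$, $I$, $J$ and $u\in J\setminus I$. Multiplying all prices in $T_u$ by $t$ multiplies $a_u$ and $b_u$ by $t$. The left side is then a quadratic in $t$ with positive leading coefficient, so it has at most two zeros. Apply Fubini's theorem, with polar coordinates for the prices in $T_u$.

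(2) If $b_u/2\le a_u\le2b_u$ for all children, then $b(I)^2/2\le G(I)\le2b(I)^2$ for every $I$. Hence $d_\nk(v)/2\le d_\kappa(v)\le2d_\nk(v)$.

(3) Give every leaf the prices $(t,1)$. By (2), the continuous function $t\mapsto d_0(T)/d_1(T)$ maps $[1/2,2]$ into itself. A fixed point gives an eigenprice. \qed

\subsection{Proof of Corollary \ref{coro:random}}

Let $t_n$ be the Catalan number that counts plane binary trees with $n$ leaves. The smaller subtree of the root has a given shape with $s$ leaves with probability $2t_{n-s}/t_n\to2\cdot4^{-s}$, and the larger subtree is then uniform. These limits sum to $2\sum_st_s4^{-s}=1$.

Follow the larger child from the root, and call this path the \emph{spine}. For fixed $r$, the first $r$ gates and side trees of the spine converge in distribution to an independent, identically distributed sequence, in which each labeled finite tree has positive probability. Let $V'$ be $V$ with AND and OR exchanged. There is therefore a constant $p>0$ such that, with probability at least $1-2(1-p)^r-o(1)$:
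\begin{itemize}
\item the first $r$ side trees have at most $\log n$ leaves in total;
\item one of them hangs from an OR gate and becomes $V$ after merging;
\item one of them hangs from an AND gate and becomes $V'$ after merging.
\end{itemize}
Since $r$ is arbitrary, it suffices to show that such a tree has no hard distribution when $n$ is large. Yao's principle then gives $R<d$.

At every internal node, $d_0d_1\ge G(\ch(v))\ge\sum_ua_ub_u$. So $d_0d_1\ge N$ for a subtree with $N$ leaves. With Lemma~\ref{lemm:generic}(2) and Theorem~\ref{theo:known}, this gives $\sqrt{N/2}\le d_j\le N$. Consider a merged spine node $v$ strictly above the parent of $V$ or of $V'$. Its child on the spine has at least $n-\log n$ leaves, and each other child has at most $\log n$. The child on the spine thus has the largest $a_u$, and lies in $K(v)$ by Lemma~\ref{lemm:order}(1).

Suppose that a hard distribution gives the root the value $0$ with positive probability. By Lemma~\ref{lemm:down}(1) and the first claim of (2), neither of which mentions ties, $\Vis_0$ passes down the spine and into $V$. By Lemma~\ref{lemm:ratio}(1), $V$ has a hard distribution under which its value is $0$ with positive probability. This contradicts Proposition~\ref{prop:nohard}. The root value $1$ is excluded in the same way by $V'$. \qed

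\subsection{Proof of Proposition \ref{prop:tie}}

(1) The pairs $(d_0,d_1)$ are
\[
X:(\tfrac92,8),\quad Z:(4,\tfrac72),\quad Y:(\tfrac{17}2,8),\quad
Y\wedge y:(\tfrac{77}9,9),\quad T^*:(\tfrac{86}9,\tfrac{779}{86}).
\]
The leaf $z_5$ is light. Both $\{X\}$ and $\{X,Z\}$ are tight at $Y$. At each of the top two nodes, the only tight set consists of both children. For $i=1$, the nodes $Y$ and $Z$ have grade 2, so $Z$ is an obstruction.

Choose the values of $(X,Z,y,e)$ from the following table, with probability equal to the weight divided by $86$. Fill in $X$ and $Z$ independently from the pairs of Subsection~\ref{subsec:pairs}.
\begin{center}
\begin{tabular}{|c|c|c|cccc|}
\hline
 & & & \multicolumn{4}{c|}{waste of probing}\\
row & $(X,Z,y,e)$ & weight & $X$ & $Z$ & $y$ & $e$\\
\hline
1 & $(1,0,1,0)$ & 45 & 0 & 180 & 0 & 45\\
2 & $(0,1,1,0)$ & 32 & 144 & 0 & 0 & 32\\
3 & $(1,0,0,1)$ & 1 & 8 & 4 & 1 & 0\\
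4 & $(0,0,1,1)$ & 8 & 36 & 32 & 8 & 0\\
\hline
\end{tabular}
\end{center}
An algorithm for $T^*$ yields a randomized decision tree for the formula in the four variables $X,Z,y,e$. It draws the two pairs, simulates the algorithm, and probes $X$ or $Z$ when the corresponding pivot is probed. Price $X$ and $Z$ by their pairs $(d_0,d_1)$. By Lemma~\ref{lemm:up}, $X$ satisfies $\Part_0$ and $\Part_1$, and $Z$ satisfies $\Part_0$ and $\Full_1$. The value $Z=1$ occurs only in row 2, where the algorithm must determine it. So on each row, the new decision tree costs no more in expectation than the algorithm.

Each row has a unique minimal certificate, which must be probed. These have total weighted cost $45\cdot9+32\cdot\frac92+1+8=558$. Call the weighted cost of any other probe its \emph{waste}, as listed in the table. Let $f(P)$ be the least further waste when the rows in $P$ remain possible. For each set $P$ below, some probe must split $P$, because a certificate variable of one of its rows does so. Considering the first such probe gives
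\begin{gather*}
f(12)\ge144,\qquad f(13)\ge1,\qquad f(14)\ge36,\qquad f(24)\ge32,\\
f(124)\ge\min\{180+32,\ 212+36,\ 77+144\}=212,\\
f(134)\ge\min\{44+1,\ 9+36,\ 45\}=45,\\
f(1234)\ge\min\{188+1+32,\ 216+45,\ 9+212,\ 77+144\}=221 .
\end{gather*}
In each minimum, the splitting probes are listed in the order $X,Z,y,e$. Hence $R_1(T^*)\ge(558+221)/86=d_1(T^*)$.

(2) The distribution $S$ is hard. The top two nodes are not tied, so Lemma~\ref{lemm:down} gives $\Off_0(Y)$ and $\Off_1(Y)$, and then $\Off_0(Z)$. By Lemma~\ref{lemm:post} we get $\Vis_1(Z)$, so $Z$ is the witness of $Y$ with positive probability. The event defining $o_1^\alpha(Y)$ depends only on the values of $Y$, $y$ and $e$. Conditional independence would therefore give $\Off_1(Z)$. This contradicts Lemma~\ref{lemm:down}(4), because $z_5$ is light. \qed

\begin{thebibliography}{99}
\bibitem{AB26} B. Al-Dhalaan and S. Ben-David, Monte Carlo to Las Vegas for recursively composed functions, arXiv:2601.08073 (2026).
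\bibitem{Am11} K. Amano, On directional vs.\ general randomized decision tree complexity for read-once formulas, \emph{Chicago J. Theoret. Comput. Sci.} (2011). Preliminary version in CRPIT 109.
\bibitem{BD26} S. Ben Daniel, The Saks--Wigderson exponent for read-once threshold formulas, arXiv:2609.31053 (2026).
\bibitem{Ed70} J. Edmonds, Submodular functions, matroids, and certain polyhedra, in \emph{Combinatorial Structures and Their Applications}, Gordon and Breach (1970), 69--87.
\bibitem{IS24} F. Ito and T. Suzuki, Separation and collapse of equilibria inequalities on AND--OR trees without shape constraints, arXiv:2405.20138 (2024).
\bibitem{KSS22} R. Kurita, T. Shimizu and T. Suzuki, Weakly balanced multi-branching AND--OR trees: Reconstruction of the omitted part of Saks--Wigderson (1986), \emph{RIMS K\^oky\^uroku} 2228 (2022), 148--167.
\bibitem{Qu93} M. Queyranne, Structure of a simple scheduling polyhedron, \emph{Math. Programming} 58 (1993), 263--285.
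\bibitem{SW86} M. Saks and A. Wigderson, Probabilistic Boolean decision trees and the complexity of evaluating game trees, \emph{Proc. 27th FOCS} (1986), 29--38.
\bibitem{Sm56} W. E. Smith, Various optimizers for single-stage production, \emph{Naval Res. Logist. Quart.} 3 (1956), 59--66.
\bibitem{Su18} T. Suzuki, Non-depth-first search against independent distributions on an AND--OR tree, arXiv:1709.07358 (2017).
\bibitem{Ta83} M. Tarsi, Optimal search on some game trees, \emph{J. ACM} 30 (1983), 389--396.
\bibitem{Ve98} N. K. Vereshchagin, Randomized Boolean decision trees: Several remarks, \emph{Theoret. Comput. Sci.} 207 (1998), 329--342.
\bibitem{Ya77} A. C.-C. Yao, Probabilistic computations: Toward a unified measure of complexity, \emph{Proc. 18th FOCS} (1977), 222--227.
\end{thebibliography}

\end{document}
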